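\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CPS}{\mathbb{C}_{\textnormal{cps}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ov}{\overline}
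\newcommand{\T}{\textnormal{T}}
\newcommand{\HH}{\textnormal{H}}
\DeclareMathOperator{\ex}{E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the gap of convex relaxations for fourth-order conjugate partial-symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu, Jiang and Li unfolded conjugate partial-symmetric (CPS) tensors into Hermitian matrices in a way that detects rank one. From this unfolding they derived a semidefinite relaxation and a nuclear norm relaxation of the best rank-one approximation problem, both of which were exact on most of their test instances. We study the worst case of these relaxations for tensors of order four. We construct tensors of dimension $n$ on which both overestimate the largest absolute eigenvalue by a factor of at least $cn^{3/4}$, with an absolute constant $c>0$. This exceeds the order $\sqrt n$ familiar from random quartic forms. The factor of the semidefinite relaxation is at most $2n$, and its exact exponent remains open. For Hermitian biquadratic forms in $p$ and $q\ge p$ variables, its worst factor lies between $c\min\{p,\,p^{1/2}q^{1/4}\}$ and $8p$, which determines the order when $q\ge p^2$. We also show that in large dimension there are tensors for which no small perturbation leads to a rank-one solution. Finally, the semidefinite value is at most $\sqrt n$ times the spectral norm of the standard matricization, and an explicit tensor attains more than half of this bound whenever $n$ is a square.

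\vspace{0.25cm}

\noindent {\bf Keywords:} conjugate partial-symmetric tensor, rank-one approximation, matricization, semidefinite relaxation, integrality gap, random matrix

\vspace{0.25cm}

\noindent {\bf Mathematics Subject Classification:} 15A69, 90C22, 90C26, 60B20
\end{abstract}

\section{Introduction}\label{sec:intro}

The largest eigenvalue of a Hermitian matrix is the optimal value of a semidefinite program (SDP), and this program always has a rank-one solution. Conjugate partial-symmetric (CPS) tensors, introduced by Jiang et al.~\cite{JLZ16}, play the part of Hermitian matrices for real-valued complex forms of higher degree. Those of order four arise, for example, in radar waveform design~\cite{ADJZ13}. Their extreme eigenvalues determine their best rank-one approximations, but are hard to compute. One therefore wishes to know how much of the semidefinite description survives.

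For real symmetric tensors, relaxations based on the square matricization were studied by Nie and Wang~\cite{NW14} and by Jiang et al.~\cite{JMZ15}. A fourth-order CPS tensor has two essentially different Hermitian matricizations, so a choice has to be made. Fu, Jiang and Li~\cite{FJL18} observed that the standard one may have rank one when the tensor does not, and proved that the other one has no such defect. They built an SDP and a nuclear norm model on the latter. Both returned rank-one solutions, and hence global optima, in most of their experiments. For the remaining cases they suggested perturbing the tensor, and left this as a topic for research. Further convex models and decompositions for order four were given by Sabir et al.~\cite{SHY21} and by Huang and Yang~\cite{HY21}. We know of no worst-case analysis of the two models in~\cite{FJL18}.

The closest worst-case results concern real quartic forms on the sphere. He et al.~\cite{HLZ10} approximated the maximum within a factor $O(n)$, and Bhattiprolu et al.~\cite{BGGLT17} proved guarantees of this order for sum-of-squares relaxations. In the other direction, the degree-four sum-of-squares relaxation loses a factor of order $\sqrt n$ on forms with independent random coefficients; see Hopkins et al.~\cite{HSS15}, up to logarithms, and Bhattiprolu et al.~\cite{BGL17}. Aubrun and Szarek~\cite{AS06} found a gap of the same order between separable quantum states and states with positive partial transpose. We are not aware of a gap of larger order for these relaxations. Ghosh~\cite{G26} recently determined the gap of linear programming relaxations, and states a sum-of-squares gap of order $n$ as a goal. The SDP of~\cite{FJL18} retains one of the two semidefinite constraints of the degree-four sum-of-squares relaxation, namely the one that detects rank one. It is thus natural to hope that it loses at most $O(\sqrt n)$, with random tensors as the worst inputs.

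We show that this is not so. Let $\gamma_n$ be the worst ratio between the value of that SDP and the largest absolute eigenvalue, over fourth-order CPS tensors of dimension $n$. Let $\gamma_{p,q}$ be the same ratio for tensors representing Hermitian biquadratic forms on $\C^p\times\C^q$, where $p\le q$. We prove that
$$
c\,n^{3/4}\le\gamma_n\le 2n
\quad\mbox{and}\quad
c\min\{p,\,p^{1/2}q^{1/4}\}\le\gamma_{p,q}\le 8p
$$
for an absolute constant $c>0$. The lower bounds are the main result, and they apply to the nuclear norm model for every penalty parameter. The second pair of bounds matches when $q\ge p^2$; the first pair does not match. We deduce that for some tensors every optimal solution of the SDP has rank $\Omega(n^{3/4})$, even after an arbitrary perturbation with up to half the spectral radius. We also compare the two matricizations. The SDP value never exceeds $\sqrt n$ times the spectral norm of the standard matricization. For square $n$, we give an explicit tensor on which that spectral norm is exact while the SDP loses precisely $(n+1)/(2\sqrt n)$. Our lower bounds concern the models of~\cite{FJL18}, and we claim no new gap for the full sum-of-squares relaxation.

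The hard tensors have entries given by traces of products of four random matrices. Two ingredients of the construction are classical. The trace tensor of all matrix units is, up to scaling, the curvature tensor of a complex Grassmannian, whose algebraic properties are well known in K\"ahler geometry; see, e.g., Calabi and Vesentini~\cite{CV60}. Random subspaces of matrices are nearly Euclidean in the Schatten norms, by Figiel et al.~\cite{FLM77}. Aubrun et al.~\cite{ASW10} used this fact to explain the counterexamples of Hayden and Winter~\cite{HW08} to multiplicativity for quantum channels, and our Lemma~\ref{lem:schatten} is the same estimate. What we add is the use of random trace tensors as feasible points of the SDP, together with an estimate showing that their off-diagonal blocks are as far from rank one as a Gaussian tensor is.

Section~\ref{sec:prep} describes the relaxations and collects the Gaussian estimates that we need. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:upper} contains the upper bounds and the consequence for perturbations, and Section~\ref{sec:compare} compares the two matricizations.

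\section{Preparations}\label{sec:prep}

Vectors are written in boldface, matrices in capitals, and tensors in calligraphic letters. For all three, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, conjugate-linear in its first argument, and $\|\cdot\|$ is the associated norm. The Schatten norm $\|A\|_r$ is the $\ell_r$ norm of the singular values of a matrix $A$. Thus $\|A\|_1$ is the nuclear norm, $\|A\|_2=\|A\|$, and $\|A\|_\infty$ is the spectral norm. H\"older's inequality states that $\|AB\|_r\le\|A\|_{r_1}\|B\|_{r_2}$ when $1/r=1/r_1+1/r_2$. The Kronecker product of matrices is denoted by $\otimes$. The letters $c$ and $C$ stand for positive absolute constants, which we have not tried to optimize.

\subsection{CPS tensor and matricization}

\begin{definition} {\em (Jiang et al.~\cite{JLZ16}).}
A tensor $\TT\in\C^{n^4}$ is CPS if, for all indices,
\begin{equation}\label{eq:cps}
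\TT_{ijk\ell}=\TT_{jik\ell}=\TT_{ij\ell k}=\ov{\TT_{k\ell ij}}.
\end{equation}
\end{definition}

These tensors form a real vector space $\CPS^{n^4}$. Each of them determines, and is determined by, the real-valued conjugate form
$$
\TT(\ov\bx^2\bx^2):=\sum_{i,j,k,\ell}\TT_{ijk\ell}\,\ov{x_i}\,\ov{x_j}\,x_kx_\ell.
$$
The largest eigenvalue and the largest absolute eigenvalue (spectral radius) of $\TT$ are
$$
\lambda(\TT):=\max_{\|\bx\|=1}\TT(\ov\bx^2\bx^2)
\quad\mbox{and}\quad
\mu(\TT):=\max_{\|\bx\|=1}|\TT(\ov\bx^2\bx^2)|.
$$
The function $\mu$ is a norm with $\mu(\TT)\le\|\TT\|$. The squared error of a best rank-one CPS approximation of $\TT$ equals $\|\TT\|^2-\mu(\TT)^2$; see~\cite[Section 4.1]{FJL18}.

The two Hermitian matricizations of $\X\in\CPS^{n^4}$ are the $n^2\times n^2$ matrices given by
$$
M(\X)_{(i,j),(k,\ell)}=\X_{ijk\ell}
\quad\mbox{and}\quad
M_\pi(\X)_{(i,k),(\ell,j)}=\X_{ijk\ell}.
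$$
Both have trace $\sum_{i,j}\X_{ijij}$. The first is the standard matricization. The second corresponds to $\pi=(1,3,4,2)$, and has rank one exactly when $\X$ does~\cite[Section 4.2]{FJL18}. The other permutations allowed there give the same matrix, up to a simultaneous reordering of rows and columns.

\subsection{Convex relaxations and their ratio}

The SDP of~\cite[Section 4.3]{FJL18} has the compact feasible set
$$
\D_n:=\left\{\X\in\CPS^{n^4}: M_\pi(\X)\succeq O,\ \tr M_\pi(\X)=1\right\}
$$
and the value
\begin{equation}\label{eq:sdp}
v(\TT):=\max_{\X\in\D_n}\langle\ov\TT,\X\rangle=\max_{\X\in\D_n}\sum_{i,j,k,\ell}\TT_{ijk\ell}\X_{ijk\ell}.
\end{equation}
Every unit vector $\bx$ gives a feasible point with entries $\ov{x_i}\,\ov{x_j}\,x_kx_\ell$. The nuclear norm model with penalty $\rho>0$ is
\begin{equation}\label{eq:nuclear}
v_\rho(\TT):=\sup\left\{\langle\ov\TT,\X\rangle-\rho\left(\|M_\pi(\X)\|_1-1\right):\X\in\CPS^{n^4},\ \tr M_\pi(\X)=1\right\}.
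\end{equation}
We have added the constant $\rho$ to its objective, so that the penalty vanishes on $\D_n$. Consequently,
\begin{equation}\label{eq:order}
\lambda(\TT)\le v(\TT)\le v_\rho(\TT)\quad\forall\,\rho>0.
\end{equation}

\begin{definition}
Let $n=p+q$ with $1\le p\le q$. A tensor $\TT\in\CPS^{n^4}$ is $(p,q)$-biquadratic if $\TT_{ijk\ell}=0$ unless exactly one of $i,j$ and exactly one of $k,\ell$ are at most $p$. We denote by $\gamma_n$ the maximum of $v(\TT)/\mu(\TT)$ over nonzero $\TT\in\CPS^{n^4}$, and by $\gamma_{p,q}$ its maximum over nonzero $(p,q)$-biquadratic tensors.
\end{definition}

The maxima exist by compactness, and $1\le\gamma_{p,q}\le\gamma_{p+q}$. We divide by $\mu(\TT)$ because $\lambda(\TT)$ can be made zero by subtracting a multiple of $\|\bx\|^4$ from the form, without changing $v(\TT)-\lambda(\TT)$.

\subsection{Gaussian estimates}

A Gaussian matrix always means a real matrix with independent standard normal entries. We use the following standard facts; see~\cite{DS01} for the first two, \cite[Section 4.2]{V18} for the third, and~\cite[Chapter 5]{J97} for the last.
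\begin{enumerate}
\item[(G1)] If $\bg$ is a standard Gaussian vector and $\phi$ is $1$-Lipschitz, then $\phi(\bg)>\ex\phi(\bg)+t$ has probability at most $e^{-t^2/2}$ for every $t>0$.
\item[(G2)] An $N\times N$ Gaussian matrix $B$ satisfies $\ex\|B\|_\infty\le2\sqrt N$.
\item[(G3)] The unit sphere of $\R^m$ contains an $\varepsilon$-net with at most $(1+2/\varepsilon)^m$ points.
\item[(G4)] If $f$ is a real polynomial of degree at most four in independent standard normal variables, then $\ex f^4\le9^4(\ex f^2)^2$.
\end{enumerate}

\section{Trace tensor and lower bound}\label{sec:lower}

This section proves the main result. We first associate a feasible point of~\eqref{eq:sdp} with any family of matrices. We then choose the matrices at random, and take certain blocks of the feasible point itself as the objective.

\subsection{Feasible points from matrices}

\begin{definition}\label{def:trace}
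The trace tensor of $A_1,\dots,A_n\in\R^{N\times N}$ is the tensor $\G\in\R^{n^4}$ with entries
$$
\G_{ijk\ell}:=\frac12\tr\left(A_i^{\T}A_kA_j^{\T}A_\ell\right)+\frac12\tr\left(A_i^{\T}A_\ell A_j^{\T}A_k\right).
$$
\end{definition}

For $N=1$ this is a tensor of rank at most one. The next observation says that the constraints of~\eqref{eq:sdp} continue to hold when numbers are replaced by matrices.

\begin{proposition}\label{prop:trace}
The trace tensor $\G$ is CPS, $M_\pi(\G)$ is positive semidefinite of rank at most $2N^2$, and
\begin{equation}\label{eq:trace}
\tr M_\pi(\G)=\frac12\sum_{i,k}\left(\|A_i^{\T}A_k\|^2+\|A_kA_i^{\T}\|^2\right)\le\left(\sum_i\|A_i\|_4^2\right)^2.
\end{equation}
In particular, $\G/\tr M_\pi(\G)\in\D_n$ if $\G$ is nonzero.
\end{proposition}
\begin{proof}
Exchanging $k$ and $\ell$ exchanges the two traces in Definition~\ref{def:trace}. So does exchanging $i$ and $j$, by cyclicity. Transposition and cyclicity give
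$$
\tr\left(A_k^{\T}A_iA_\ell^{\T}A_j\right)=\tr\left(A_i^{\T}A_kA_j^{\T}A_\ell\right),
$$
and the same identity with $i$ and $j$ exchanged. Hence $\G_{k\ell ij}=\G_{ijk\ell}$, and $\G$ is CPS. Next,
$$
M_\pi(\G)_{(i,k),(\ell,j)}=\frac12\left\langle A_i^{\T}A_k,\,A_\ell^{\T}A_j\right\rangle+\frac12\left\langle A_kA_i^{\T},\,A_jA_\ell^{\T}\right\rangle.
$$
Thus $M_\pi(\G)$ is the average of two Gram matrices of vectors in $\R^{N\times N}$. This proves positivity, the rank bound, and the equality in~\eqref{eq:trace}. The inequality follows from H\"older's inequality.
\end{proof}

\subsection{Random trace form}

We need two estimates before stating the theorem. The first is the upper half of Dvoretzky's theorem for Schatten norms~\cite{FLM77,ASW10}, whose short proof we include.

\begin{lemma}\label{lem:schatten}
Let $2\le r\le\infty$ and $m\le N^{1+2/r}$, and let $B_1,\dots,B_m$ be independent $N\times N$ Gaussian matrices. With probability at least $1-e^{-m}$,
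$$
\left\|\sum_{i=1}^mu_iB_i\right\|_r\le10\,N^{1/2+1/r}\|\bu\|\quad\forall\,\bu\in\R^m.
$$
\end{lemma}
\begin{proof}
For a fixed unit vector $\bu$, the sum is a Gaussian matrix. Its expected Schatten $r$-norm is at most $2N^{1/2+1/r}$ by (G2). Since $r\ge2$, this norm is $1$-Lipschitz for the Frobenius norm. By (G1), it is at most
$$
2N^{1/2+1/r}+3\sqrt m\le5N^{1/2+1/r},
$$
except with probability $e^{-9m/2}$. By (G3), the bound holds on a whole $\frac12$-net of the sphere, except with probability $5^me^{-9m/2}\le e^{-m}$. The maximum over the sphere is at most twice the maximum over the net.
\end{proof}

Let $a$ and $b$ be positive integers with $a\le b\le a^2$, and put
\begin{equation}\label{eq:param}
\nu:=(a^2b)^{1/4},\qquad N:=\lceil\nu\rceil\le2\nu.
\end{equation}
Let $\I_1,\dots,\I_4$ be disjoint index sets of sizes $m_1=m_2=a$ and $m_3=m_4=b$. To each index $i$ in their union we attach an independent $N\times N$ Gaussian matrix $B_i$. For $\bz_s\in\C^{\I_s}$ write $Z_s:=\sum_{i\in\I_s}(z_s)_iB_i$, and define the multilinear form
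\begin{equation}\label{eq:form}
f(\bz_1,\bz_2,\bz_3,\bz_4):=\tr\left(\left(Z_1^{\T}Z_2Z_3^{\T}+Z_3^{\T}Z_2Z_1^{\T}\right)Z_4\right).
\end{equation}

Applying H\"older's inequality to all four factors in~\eqref{eq:form} would only lead to the exponent $2/3$. We apply it to three of them, and use the independence of the fourth to obtain cancellation in the trace.

\begin{lemma}\label{lem:form}
With probability at least $1-4e^{-a}$,
$$
|f(\bz_1,\bz_2,\bz_3,\bz_4)|\le10^5\sqrt b\,N^2\prod_{s=1}^4\|\bz_s\|\quad\forall\,\bz_s\in\C^{\I_s},\ s=1,\dots,4.
$$
\end{lemma}
\begin{proof}
From $a\le b\le a^2$ we get $\nu^{4/3}\le b\le\nu^2$. Choose $\theta\in[\frac13,1]$ with $b=\nu^{1+\theta}$, so that $a=\nu^{(3-\theta)/2}$. Define $r_1,r_2,r_3\in[2,\infty]$ by
$$
\frac1{r_1}=\frac1{r_2}=\frac{1-\theta}4,\qquad\frac1{r_3}=\frac\theta2.
$$
Then $1/r_1+1/r_2+1/r_3=1/2$, and $m_s=\nu^{1+2/r_s}\le N^{1+2/r_s}$ for $s=1,2,3$. By Lemma~\ref{lem:schatten}, with probability at least $1-3e^{-a}$ we have $\|Z_s\|_{r_s}\le10N^{1/2+1/r_s}$ for $s=1,2,3$ and all real unit vectors $\bz_s$. For such vectors H\"older's inequality gives
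\begin{equation}\label{eq:three}
\left\|Z_1^{\T}Z_2Z_3^{\T}+Z_3^{\T}Z_2Z_1^{\T}\right\|\le2000\,N^2.
\end{equation}

Condition on matrices $B_i$, $i\in\I_1\cup\I_2\cup\I_3$, for which~\eqref{eq:three} holds, and fix four real unit vectors. Since $Z_4$ is then a Gaussian matrix, $f(\bz_1,\dots,\bz_4)$ is a centered normal variable with standard deviation at most $2000N^2$. Its absolute value exceeds $12000\sqrt b\,N^2$ with probability at most $2e^{-18b}$.

Take a $\frac18$-net in each of the four real spheres. By (G3) there are at most $17^{4b}\le e^{12b}$ quadruples of net points. The bound therefore holds for all of them, except with probability $2e^{-6b}\le e^{-a}$. Let $\sigma$ be the maximum of $|f|$ over real unit vectors. Replacing the four arguments by net points, one at a time, we obtain
$$
\sigma\le12000\sqrt b\,N^2+\frac48\,\sigma,
$$
that is, $\sigma\le24000\sqrt b\,N^2$.

Finally, split each complex argument into its real and imaginary parts. The norms of the two parts sum to at most $\sqrt2\,\|\bz_s\|$, so the maximum over complex unit vectors is at most $4\sigma$.
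\end{proof}

\subsection{Lower bound on the ratio}

We can now construct the hard instances.

\begin{theorem}\label{thm:main}
For $2\le p\le q$, there is a random $(p,q)$-biquadratic CPS tensor $\TT$ with real entries such that, with probability at least $1-C/p$,
$$
0<\lambda(\TT)=\mu(\TT)\le C
\quad\mbox{and}\quad
v_\rho(\TT)\ge v(\TT)\ge c\min\{p,\,p^{1/2}q^{1/4}\}\quad\forall\,\rho>0.
$$
\end{theorem}
\begin{proof}
Let $a=\lfloor p/2\rfloor$ and $b=\min\{\lfloor q/2\rfloor,a^2\}$, and define $\nu$ and $N$ by~\eqref{eq:param}. Then $a\le b\le a^2$. Since $a\ge p/3$ and $\lfloor q/2\rfloor\ge q/3$,
\begin{equation}\label{eq:nu}
N\ge\nu\ge\frac13\min\{p,\,p^{1/2}q^{1/4}\}.
\end{equation}
Choose $\I_1,\I_2\subset\{1,\dots,p\}$ and $\I_3,\I_4\subset\{p+1,\dots,p+q\}$, with sizes and Gaussian matrices $B_i$ as above. Put $A_i=B_i/\sqrt{m_s}$ for $i\in\I_s$, and $A_i=O$ for the unused indices. Let $\G$ be the trace tensor of $A_1,\dots,A_{p+q}$. With $\be_i$ denoting coordinate vectors,
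\begin{equation}\label{eq:block}
\G_{ijk\ell}=\frac{f(\be_i,\be_k,\be_j,\be_\ell)}{2ab}\quad\forall\,(i,j,k,\ell)\in\I_1\times\I_3\times\I_2\times\I_4.
\end{equation}
The index permutations in~\eqref{eq:cps} generate a group of order eight, which carries this block to eight disjoint blocks. Let $\TT$ agree with $\G$ on these blocks and vanish elsewhere. Then $\TT$ is a real $(p,q)$-biquadratic CPS tensor, and $\langle\ov\TT,\G\rangle=\|\TT\|^2$. If $\TT$ is nonzero, Proposition~\ref{prop:trace} gives
\begin{equation}\label{eq:value}
v(\TT)\ge\frac{\|\TT\|^2}{\tr M_\pi(\G)}.
\end{equation}
It remains to estimate $\mu(\TT)$ and the two quantities on the right.

(i) {\em The spectral radius.} Let $\bx_s$ be the restriction of $\bx$ to $\I_s$. Four of the eight blocks contribute equally to the conjugate form, and the other four contribute the complex conjugate. Hence
$$
\TT(\ov\bx^2\bx^2)=\frac4{ab}\re f(\ov{\bx_1},\bx_2,\ov{\bx_3},\bx_4).
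$$
Changing the sign of $\bx_1$ changes the sign of the form, so $\lambda(\TT)=\mu(\TT)$. If $\|\bx\|=1$, then $\prod_s\|\bx_s\|\le1/16$. As $a\sqrt b=\nu^2$, Lemma~\ref{lem:form} shows that, with probability at least $1-4e^{-a}$,
$$
\mu(\TT)\le\frac4{ab}\cdot\frac{10^5\sqrt b\,N^2}{16}=\frac{10^5N^2}{4\nu^2}\le10^5.
$$

(ii) {\em The Frobenius norm.} Let $y$ be the average of $f(\be_i,\be_k,\be_j,\be_\ell)^2$ over the $a^2b^2$ quadruples in~\eqref{eq:block}, so that $\|\TT\|^2=2y$. We have
$$
f(\be_i,\be_k,\be_j,\be_\ell)=\tr\left(B_i^{\T}B_kB_j^{\T}B_\ell\right)+\tr\left(B_j^{\T}B_kB_i^{\T}B_\ell\right).
$$
Each trace is a sum of $N^4$ distinct multilinear monomials in independent standard normal variables, all with coefficient one. Such monomials are orthonormal, and so $\ex y\ge2N^4$.

The terms of $y$ are identically distributed, and two of them are independent unless their quadruples share an index. This happens for a fraction at most $2/a+2/b\le4/a$ of the ordered pairs. By (G4), the variance of $y$ is at most $(4/a)9^4(\ex y)^2$. Chebyshev's inequality gives $y\ge\frac12\ex y$, and hence
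$$
\|\TT\|^2\ge2N^4,
$$
except with probability $16\cdot9^4/a$.

(iii) {\em The trace.} There are at most $4b\le4N^2$ matrices $B_i$. By (G1) and (G2), all of them satisfy $\|B_i\|_\infty\le3\sqrt N$, except with probability $4N^2e^{-N/2}$. In that case $\|B_i\|_4^2\le9N^{3/2}$, so $\sum_i\|A_i\|_4^2\le36N^{3/2}$. By~\eqref{eq:trace},
$$
\tr M_\pi(\G)\le1296\,N^3.
$$

Since $a\ge p/3$ and $N\ge a^{3/4}$, the three exceptional probabilities sum to at most $C/p$. Outside these events, \eqref{eq:value} gives $v(\TT)\ge N/648$, while $0<\mu(\TT)\le10^5$. The theorem follows from~\eqref{eq:nu} and~\eqref{eq:order}.
\end{proof}

\begin{corollary}\label{cor:lower}
We have $\gamma_{p,q}\ge c\min\{p,\,p^{1/2}q^{1/4}\}$ for all $1\le p\le q$, and $\gamma_n\ge c\,n^{3/4}$ for all $n$.
\end{corollary}
\begin{proof}
For large $p$, the first bound follows from Theorem~\ref{thm:main}. For bounded $p$ it follows from $\gamma_{p,q}\ge1$, after decreasing $c$. For the second bound take $p=\lfloor n/2\rfloor$ and $q=\lceil n/2\rceil$, the case $n=1$ being trivial.
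\end{proof}

Let us explain where the gain over independent entries comes from. For $p=q=n/2$, the tensor above satisfies $\mu(\TT)\le Cn^{-3/2}\|\TT\|$. This is the order for a Gaussian tensor, and is the smallest possible; see, e.g.,~\cite{KT22}. However, $M_\pi(\TT)$ consists of eight blocks of $M_\pi(\G)$, and so has rank $O(n^{3/2})$ rather than of order $n^2$. The same Frobenius norm is thus carried by fewer and larger eigenvalues. Proposition~\ref{prop:trace} supplies a feasible point that takes advantage of them.

The very unbalanced case has a known relative. For biquadratic tensors, the constraints of~\eqref{eq:sdp} resemble the realignment test for entanglement, and Aubrun and Nechita~\cite{AN12} showed that this test is weak on random states with one small factor.

\section{Upper bound and rank of solutions}\label{sec:upper}

We now bound the ratio from above, in terms of the dimension and in terms of the rank of a solution. The second bound turns the gap of Section~\ref{sec:lower} into an obstruction to the perturbation method.

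\subsection{Upper bound on the ratio}

We begin with a decomposition of feasible points. Partial symmetry appears in it as the exchange identity~\eqref{eq:exchange}.

\begin{lemma}\label{lem:decomp}
If $\X\in\D_n$ and $\rank M_\pi(\X)=r$, then there are linearly independent Hermitian matrices $H_1,\dots,H_r\in\C^{n\times n}$ with
$$
\X_{ijk\ell}=\sum_{s=1}^r(H_s)_{ik}(H_s)_{j\ell}
\quad\mbox{and}\quad
\sum_{s=1}^r\|H_s\|^2=1.
$$
Moreover,
\begin{equation}\label{eq:exchange}
\sum_{s=1}^r\tr(UH_s)\tr(VH_s)=\sum_{s=1}^r\tr(UH_sVH_s)\quad\forall\,U,V\in\C^{n\times n}.
\end{equation}
\end{lemma}
\begin{proof}
Regard $M_\pi(\X)$ as the operator that sends a matrix $Y$ to the matrix with $(i,k)$ entry $\sum_{j,\ell}\X_{ijk\ell}Y_{\ell j}$. If $Y$ is Hermitian, then so is its image, because
$$
\ov{\sum_{j,\ell}\X_{kji\ell}Y_{\ell j}}=\sum_{j,\ell}\X_{i\ell kj}Y_{j\ell}.
$$
This positive semidefinite operator therefore has an orthonormal eigenbasis of Hermitian matrices. Multiplying the eigenvectors with positive eigenvalues by the square roots of those eigenvalues gives $H_1,\dots,H_r$. The exchange identity follows on multiplying $\X_{ijk\ell}=\X_{ij\ell k}$ by $U_{ki}V_{\ell j}$ and summing over all indices.
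\end{proof}

For $\TT\in\CPS^{n^4}$, define the bilinear form
$$
\tau(H,K):=\sum_{i,j,k,\ell}\TT_{ijk\ell}H_{ik}K_{j\ell}.
$$
The objective of~\eqref{eq:sdp} is then $\sum_s\tau(H_s,H_s)$. The usual polarization argument bounds $\tau$ as follows.

\begin{lemma}\label{lem:polar}
For Hermitian $H$ and $K$, one has $|\tau(H,K)|\le2\mu(\TT)\|H\|_1\|K\|_1$.
\end{lemma}
\begin{proof}
By the spectral theorem, it suffices to treat $H=\ov\bu\bu^{\T}$ and $K=\ov\bw\bw^{\T}$ for unit vectors $\bu$ and $\bw$. Let $\bx=\bu+\xi\bw$, with $\xi$ uniform on the unit circle. Then
$$
\ex\TT(\ov\bx^2\bx^2)=\TT(\ov\bu^2\bu^2)+\TT(\ov\bw^2\bw^2)+4\tau(H,K),
$$
and $\ex\|\bx\|^4=4+2|\langle\bu,\bw\rangle|^2\le6$. Hence $4|\tau(H,K)|\le8\mu(\TT)$.
\end{proof}

\begin{theorem}\label{thm:upper}
If $\TT\in\CPS^{n^4}$, $\X\in\D_n$ and $\rank M_\pi(\X)=r$, then
$$
|\langle\ov\TT,\X\rangle|\le2\min\{n,r\}\,\mu(\TT).
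$$
If $\TT$ is $(p,q)$-biquadratic, then also $|\langle\ov\TT,\X\rangle|\le8p\,\mu(\TT)$.
\end{theorem}
\begin{proof}
Take $H_1,\dots,H_r$ from Lemma~\ref{lem:decomp}. Since $\|H_s\|_1^2\le n\|H_s\|^2$, Lemma~\ref{lem:polar} gives the bound $2n\mu(\TT)$.

For the bound in terms of $r$ we use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one~\cite[Proposition 1.c.3]{LT77}. Let $Y_1,\dots,Y_r$ be such a basis for the real span of the $H_s$, with the nuclear norm. By the Hahn--Banach theorem, its coordinate functionals have the form $H\mapsto\tr(U_tH)$, with $U_t$ Hermitian and $\|U_t\|_\infty\le1$. Therefore
$$
\sum_s\tau(H_s,H_s)=\sum_{t=1}^r\tau(Y_t,K_t),\quad\mbox{where } K_t:=\sum_s\tr(U_tH_s)H_s.
$$
Each $K_t$ is Hermitian. By~\eqref{eq:exchange}, every matrix $V$ satisfies
$$
|\tr(VK_t)|=\left|\sum_s\tr(U_tH_sVH_s)\right|\le\sum_s\|U_tH_s\|\,\|VH_s\|\le\|V\|_\infty.
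$$
Thus $\|K_t\|_1\le1$, and Lemma~\ref{lem:polar} gives the bound $2r\mu(\TT)$.

Suppose finally that $\TT$ is $(p,q)$-biquadratic. Let $H_s'$ be obtained from $H_s$ by replacing its $p\times p$ and $q\times q$ diagonal blocks by zeros. By the partial symmetry of $\TT$ and $\X$,
$$
\langle\ov\TT,\X\rangle=4\sum_{i,\ell\le p<j,k}\TT_{ijk\ell}\X_{ijk\ell}=2\sum_s\tau(H_s',H_s').
$$
The Hermitian matrix $H_s'$ has rank at most $2p$, so $\|H_s'\|_1^2\le2p\|H_s\|^2$. Lemma~\ref{lem:polar} completes the proof.
\end{proof}

Together with Corollary~\ref{cor:lower}, this gives the bounds announced in the introduction.

\begin{corollary}
For all $n$ and all $1\le p\le q$,
$$
c\,n^{3/4}\le\gamma_n\le2n
\quad\mbox{and}\quad
c\min\{p,\,p^{1/2}q^{1/4}\}\le\gamma_{p,q}\le8p.
$$
In particular, $\gamma_{p,q}=\Theta(p)$ when $q\ge p^2$.
\end{corollary}

\subsection{Perturbation and sum of squares}

In~\cite[Section 5.3]{FJL18}, a small random perturbation produced a rank-one solution for an instance on which the SDP had first failed to return one. For some tensors no perturbation can do this, even if it is allowed half the spectral radius of the tensor.

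\begin{corollary}\label{cor:perturb}
For every sufficiently large $n$, there is $\TT\in\CPS^{n^4}$ with $\mu(\TT)=1$ such that the following hold for every $\E\in\CPS^{n^4}$ with $\mu(\E)\le\frac12$:
\begin{enumerate}
\item[(i)] $v(\TT+\E)\ge c\,n^{3/4}\mu(\TT+\E)$;
\item[(ii)] every optimal solution $\X$ of~\eqref{eq:sdp} for $\TT+\E$ satisfies $\rank M_\pi(\X)\ge c\,n^{3/4}$;
\item[(iii)] for every $\rho>0$, the model~\eqref{eq:nuclear} for $\TT+\E$ has no rank-one optimal solution.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $\TT$ with $\mu(\TT)=1$ and $v(\TT)=\gamma_n$. Since $v$ is subadditive and $\mu(\TT+\E)\le\frac32$,
$$
v(\TT+\E)\ge v(\TT)-v(-\E)\ge\frac{\gamma_n}2\ge\frac{\gamma_n}3\,\mu(\TT+\E).
$$
By Theorem~\ref{thm:upper}, a feasible point whose matricization has rank $r$ has objective value at most $3r$. An optimal one thus has $r\ge\gamma_n/6$, and Corollary~\ref{cor:lower} proves (i) and (ii).

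A rank-one Hermitian matrix of trace one is positive semidefinite. Hence a rank-one feasible point of~\eqref{eq:nuclear} lies in $\D_n$, and has objective value at most $3$. For large $n$ this is less than $\gamma_n/2\le v_\rho(\TT+\E)$, which proves (iii).
\end{proof}

The disturbance power in radar waveform design is a sum of terms $|\bx^{\HH}B\bx|^2$, and such sums are the certificates of nonnegativity that underlie~\eqref{eq:sdp}. Our lower bound shows that they miss forms that are very close to $\|\bx\|^4$.

\begin{corollary}
For every $n$, there is a real-valued conjugate quartic form $g$ on $\C^n$ with $|g(\bx)-1|\le Cn^{-3/4}$ on the unit sphere that is not of the form $\sum_s|\bx^{\HH}B_s\bx|^2$ with $B_s\in\C^{n\times n}$.
\end{corollary}
\begin{proof}
Take $\TT$ with $\mu(\TT)=1$ and $v(\TT)=\gamma_n$, and let $\X$ solve~\eqref{eq:sdp}. Put $g(\bx)=\|\bx\|^4-2\TT(\ov\bx^2\bx^2)/\gamma_n$, which is within $2/\gamma_n$ of one on the sphere. By partial symmetry, $\ov{x_i}\,\ov{x_j}\,x_kx_\ell\mapsto\X_{ijk\ell}$ defines a linear functional on conjugate quartic forms. It is nonnegative on every $|\bx^{\HH}B\bx|^2$ because $M_\pi(\X)\succeq O$, and it takes the value $-1$ on $g$.
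\end{proof}

\section{Comparison with the standard matricization}\label{sec:compare}

The standard matricization gives the bound $\mu(\TT)\le\|M(\TT)\|_\infty$, which needs only an eigenvalue computation. Since $M$ does not detect rank one, this bound can be much worse than~\eqref{eq:sdp}. For example, the tensor $\TT_{ijk\ell}=\delta_{ij}\delta_{k\ell}$ has the form $|\bx^{\T}\bx|^2$, with $\mu(\TT)=1$ and $\|M(\TT)\|_\infty=n$. The SDP is exact for it, since $|\tau(H,H)|\le\|H\|^2$. In this section we determine, within a factor of two for square $n$, how much worse the SDP can be in turn.

\begin{theorem}\label{thm:compare}
Every $\X\in\D_n$ satisfies $\|M(\X)\|_1\le\sqrt n$. Consequently,
$$
v(\TT)\le\sqrt n\,\|M(\TT)\|_\infty\quad\forall\,\TT\in\CPS^{n^4}.
$$
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:decomp}, $M(\X)=\sum_sH_s\otimes H_s$. The matrix $W:=\sum_sH_s^2$ is positive semidefinite with trace one, and every $H_s$ vanishes on its kernel. Negative powers of $W$ will be taken on its range. Put
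$$
Y_s:=W^{-1/4}H_sW^{-1/4},\qquad K_s:=H_sW^{-1/2},\qquad R:=W^{1/4}\otimes W^{1/4}.
$$
Then $M(\X)=R\left(\sum_sY_s\otimes Y_s\right)R$ and $\|R\|_4=1$. H\"older's inequality gives
$$
\|M(\X)\|_1^2\le\left\|\sum_sY_s\otimes Y_s\right\|^2=\sum_{s,t}\left(\tr(Y_sY_t)\right)^2.
$$
For each $t$, apply~\eqref{eq:exchange} with $U=V=W^{-1/2}H_tW^{-1/2}$. This yields
$$
\sum_{s,t}\left(\tr(Y_sY_t)\right)^2=\sum_{s,t}\tr(K_tK_sK_tK_s)\le\sum_{s,t}\|K_tK_s\|^2.
$$
Now $\sum_tK_t^{\HH}K_t$ is the orthogonal projection onto the range of $W$. The last sum is therefore at most $\sum_s\|K_s\|^2=\rank W\le n$. The bound on $v(\TT)$ follows from the duality of the nuclear and spectral norms.
\end{proof}

The trace tensor of all matrix units shows that the order $\sqrt n$ cannot be lowered.

\begin{example}\label{ex:units}
Let $n=N^2$, and let $\G$ be the trace tensor of the $N^2$ matrix units in $\R^{N\times N}$. Identifying $\bx\in\C^n$ with $Z\in\C^{N\times N}$, its conjugate form is $\tr(Z^{\HH}ZZ^{\HH}Z)$. One has
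$$
\lambda(\G)=\mu(\G)=\|M(\G)\|_\infty=1
\quad\mbox{and}\quad
v(\G)=\frac{n+1}{2\sqrt n}.
$$
In particular, the SDP has the ratio $5/4$ already for $n=4$.
\end{example}
\begin{proof}
Write every index as a pair, such as $i=(i_1,i_2)$. Definition~\ref{def:trace} gives
\begin{equation}\label{eq:units}
\G_{ijk\ell}=\frac12\,\delta_{i_1k_1}\delta_{k_2j_2}\delta_{j_1\ell_1}\delta_{\ell_2i_2}+\frac12\,\delta_{i_1\ell_1}\delta_{\ell_2j_2}\delta_{j_1k_1}\delta_{k_2i_2}.
\end{equation}
Thus $M(\G)$ is the average of two permutation matrices, and $\|M(\G)\|_\infty\le1$. The form equals one at a matrix unit, which proves the first assertion.

Each term in~\eqref{eq:units} is nonzero at $N^4$ quadruples, and both are nonzero exactly when $i=j=k=\ell$. Hence $\|\G\|^2=(N^4+N^2)/2$. By~\eqref{eq:trace}, $\tr M_\pi(\G)=N^3$. The feasible point $\G/N^3$ therefore has objective value $(N^2+1)/(2N)$.

For the reverse inequality, order the rows of $M_\pi$ as $((i_1,k_1),(i_2,k_2))$, and the columns likewise. Let $J$ be the orthogonal projection of $\C^{N\times N}$ onto the multiples of the identity matrix. By~\eqref{eq:units} and $(I-J)\otimes(I-J)\succeq O$,
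$$
M_\pi(\G)=\frac N2\left(J\otimes I+I\otimes J\right)\preceq\frac N2\left(I\otimes I+J\otimes J\right).
$$
Every $\X\in\D_n$ satisfies $\langle J\otimes J,M_\pi(\X)\rangle=N^{-2}\sum_{i,j}\X_{ijij}=N^{-2}$. Hence $v(\G)\le\frac N2(1+N^{-2})$, as required.
\end{proof}

So neither matricization dominates the other, and detecting rank one does not by itself make a relaxation accurate. Adding the valid constraint $M(\X)\succeq O$ to~\eqref{eq:sdp} keeps the rank-one certificate and makes the relaxation exact on Example~\ref{ex:units}.

Three questions are left open. The first is the exponent of $\gamma_n$, which we have only placed between $3/4$ and $1$. The second is whether the relaxation with both semidefinite constraints can lose more than $O(\sqrt n)$. Trace tensors need not satisfy the added constraint, so our proof does not apply to it. The third is the worst-case ratio for CPS tensors of order six and higher.

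\end{document}
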